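\documentclass{amsart}

\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tJ}{\theta_{\mathrm{J}}}
\newcommand{\tGS}{\theta_{\mathrm{GS}}}

\begin{document}

\title[Optimal Linear Rates of Parallel and Sequential Splitting]{Optimal Linear Rates of Deterministic Parallel and Sequential Splitting for Multiple-Block Problems with a Smooth Strongly Convex Dual}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wang, Hong, Ma and Luo solve an $m$-block separable convex problem through a two-block reformulation, in which all blocks are updated in parallel. In their experiments this is slower than updating the blocks one after another. We determine the worst-case loss exactly when the dual function of block $i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $0\le\mu_i<L_i<\infty$ and $\sum_i\mu_i>0$. Consider all deterministic methods that evaluate one resolvent per block and sweep, in a fixed order, on problems of unrestricted dimension. For sequential updates, the best error reduction per sweep is $e^{-\theta}$, where $\theta>0$ solves $\sum_i\arsinh(r_i\sinh\theta)=\theta$ and $r_i=(L_i-\mu_i)/\sum_j(L_j+\mu_j)$. For parallel updates we obtain a closed formula, which changes form when one $r_i$ exceeds the sum of the others. The sequential exponent is at most twice the parallel one. The lower bounds hold for quadratic problems with identity constraint matrices, and explicit methods attain them. These methods use ordinary ADMM subproblems when the ratios $L_i/\mu_i$ are equal. Otherwise they may need the resolvent of a dual function from which $\frac{\mu_i}{2}\|\cdot\|^2$ has been subtracted.
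\end{abstract}

\maketitle

\section{Introduction}\label{secIntro}

We study the separable convex program with $m\ge2$ blocks
\begin{equation}\label{primal}
\min\ \sum_{i=1}^m f_i(x_i)\quad\hbox{s.t.}\quad\sum_{i=1}^mA_ix_i=b,\qquad x_i\in\mathcal X_i,\ i=1,\dots,m,
\end{equation}
in which the functions $f_i$ and the sets $\mathcal X_i\subseteq\R^{n_i}$ are closed and convex, and $b\in\R^\ell$. Resource allocation among $m$ agents and the decomposition of a matrix into $m$ structured parts both have this form. The direct extension of the alternating direction method of multipliers (ADMM) visits the blocks sequentially, and it can diverge when $m\ge3$ \cite{CHYY}.

Wang, Hong, Ma and Luo \cite{WHML} instead rewrite \eqref{primal}, or its dual, as a problem with two blocks. When the subproblems are solved exactly and the auxiliary variables are eliminated, their primal splitting ADMM takes the following form, where $\lambda^k$ is the average of its $m$ multipliers. Their dual splitting ADMM with penalty $1/\beta$ reduces to the same recursion.

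\begin{center}
\begin{tabular}{@{}l@{}}\toprule
{\bf Algorithm 1: The Splitting ADMM of \cite{WHML}}\\ \midrule
For $k=0,1,2,\dots$, do\\
\quad$\bullet$ $\tilde\lambda^k=\lambda^k-\frac\beta m\big(\sum_jA_jx_j^k-b\big)$,\\[2pt]
\quad$\bullet$ $x_i^{k+1}\in\arg\min\limits_{x_i\in\mathcal X_i}f_i(x_i)-\langle\tilde\lambda^k,A_ix_i\rangle+\frac\beta2\|A_i(x_i-x_i^k)\|^2$ for all $i$,\\[2pt]
\quad$\bullet$ $\lambda^{k+1}=\lambda^k-\frac\beta m\big(\sum_jA_jx_j^{k+1}-b\big)$.\\ \bottomrule
\end{tabular}
\end{center}

The reformulation thus turns a sequential (Gauss--Seidel) method into a parallel (Jacobi) one. Linear convergence is obtained in \cite{WHML} for smooth, strongly convex $f_i$ and matrices $A_i$ of full row rank, while the experiments there favor the sequential method. This raises two questions. How far can the linear rate be improved? And how much does a method necessarily lose by updating the blocks in parallel?

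Both questions are best posed in terms of the dual functions
\[
g_i(\lambda):=\max_{x_i\in\mathcal X_i}\ \langle\lambda,A_ix_i\rangle-f_i(x_i).
\]
Fix constants $0\le\mu_i<L_i<\infty$ with $\sum_i\mu_i>0$. Let $\mathcal P$ be the class of problems \eqref{primal}, of any dimensions, in which these maxima are attained and each $g_i$ is $\mu_i$-strongly convex with an $L_i$-Lipschitz gradient. If $\mathcal X_i=\R^{n_i}$ and $f_i$ is $m_i$-strongly convex with an $M_i$-Lipschitz gradient, then any $\mu_i\le\lambda_{\min}(A_iA_i^T)/M_i$ and $L_i\ge\lambda_{\max}(A_iA_i^T)/m_i$ are valid. These classes therefore cover the linear convergence theory of \cite{WHML}, although not its nonsmooth test problems.

Most of what is known about sharp linear rates concerns two functions. The basic estimate is due to Lions and Mercier \cite{LM}. When one function has condition number $\kappa$, Giselsson and Boyd \cite{GB} showed that Peaceman--Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and that no choice of stepsize and relaxation does better. Brice\~no-Arias and Rold\'an \cite{BR} optimize the rate further by moving quadratic terms between the two functions. For more blocks, linear rates are known for the consensus Peaceman--Rachford method \cite{PW} and, under a restriction on the penalty, for the direct ADMM \cite{LMZ}. Convergent sequential schemes are given in \cite{Ryu,MT,CLL}, and Bassett and Barkley \cite{BB} optimize contraction factors numerically within a parametrized family of such schemes.

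Lower bounds that hold for all methods are less precise. For blocks with identical constants, Woodworth and Srebro \cite{WS} proved that deterministic methods need of the order of $m\sqrt\kappa\log(1/\epsilon)$ proximal evaluations. Their bound allows an adaptive order of evaluation, but it is sharp only up to a constant factor, so it cannot distinguish parallel from sequential methods. Dividing Nesterov's quadratic \cite{Nes} into odd and even links, as in \cite{AS,SBBLM}, essentially gives the exact parallel rate for an even number of identical blocks. For gradient oracles the exact rate was found by Drori and Taylor \cite{DT}. To our knowledge, the exact rate of sequential proximal methods was not known for any $m\ge3$, and that of parallel methods was not known for general constants $\mu_i,L_i$.

In this paper we find both. Put
\begin{equation}\label{defr}
\mu:=\sum_i\mu_i,\quad L:=\sum_iL_i,\quad\kappa:=\frac L\mu,\quad r_i:=\frac{L_i-\mu_i}{L+\mu},\quad r:=\sum_ir_i=\frac{\kappa-1}{\kappa+1}.
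\end{equation}
Among deterministic methods that solve one subproblem per block and sweep in a fixed order, the smallest worst-case error on $\mathcal P$ after $K$ sweeps is of exact order $e^{-K\tJ}$ for parallel updates and $e^{-K\tGS}$ for sequential updates. The exponents are the positive solutions of
\begin{gather}
\sinh^2\tJ=\frac{1-r^2}{4\bar r(r-\bar r)},\qquad\bar r:=\max\{r/2,r_1,\dots,r_m\},\label{eqJ}\\
\sum_{i=1}^m\arsinh(r_i\sinh\tGS)=\tGS.\label{eqGS}
\end{gather}
The subproblems allowed here include those of ADMM. Our optimal methods use only ADMM subproblems when the ratios $L_i/\mu_i$ are equal, but a block with $L_i/\mu_i<\kappa$ may need the more general resolvent defined in Section \ref{subModel}.

The parallel rate is attained by a Peaceman--Rachford method applied to a rebalanced form of the dual splitting of \cite{WHML}. The sequential rate is attained by a new method, and it does not depend on the order of the blocks. We show that $\tJ\le\tGS\le2\tJ$. We also give classes on which the exponent of Algorithm 1 is below $\tJ/\sqrt m$ for every $\beta$. Thus, in the worst case over $\mathcal P$, Algorithm 1 can lose a factor $\sqrt m$, but the reduction to two blocks itself costs at most a factor two.

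{\bf Notation}: Norms are Euclidean, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We write $\lambda^*$ for the minimizer of $\sum_ig_i-\langle b,\cdot\rangle$, and set $u_i^*:=\nabla g_i(\lambda^*)$ and $z^*:=(\lambda^*,u_1^*,\dots,u_m^*)$. Then $u_i^*=A_ix_i^*$ for every solution $x^*$ of \eqref{primal}.

Section \ref{secMain} contains the lower bound and the optimal methods. Section \ref{secCompare} compares the resulting rates, and Section \ref{secConclusion} lists what remains open. Three lemmas are proved in the Appendix.

\section{The Lower Bound and the Optimal Algorithms}\label{secMain}

We treat parallel and sequential methods together, as the two extreme ways of arranging the blocks into groups.

\subsection{Block Solves and Schedules}\label{subModel}

A \emph{solve} of block $i$ takes a number $\sigma>-\mu_i$ and a vector $v\in\R^\ell$. It returns the unique pair $(\lambda_i,u_i)$ with
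\begin{equation}\label{solve}
u_i=\nabla g_i(\lambda_i),\qquad u_i+\sigma\lambda_i=v.
\end{equation}
For $\sigma=1/\beta>0$ this is the ADMM subproblem: $u_i=A_ix_i$, where $x_i$ minimizes $f_i+\frac\beta2\|A_i\cdot-v\|^2$ over $\mathcal X_i$. For general $\sigma$ it is a proximal step for the convex function $g_i-\frac{\mu_i}2\|\cdot\|^2$.

A \emph{schedule} $\mathcal S=(S_1,\dots,S_G)$ is an ordered partition of $\{1,\dots,m\}$ into nonempty groups, extended by $S_{t+G}=S_t$. A \emph{method} with schedule $\mathcal S$ knows $b$ and all $A_i,\mu_i,L_i$. At stage $t=1,2,\dots$ it requests one solve of each block in $S_t$. The inputs of these solves may be arbitrary deterministic functions of the answers from earlier stages. A \emph{sweep} consists of $G$ stages. After $K$ sweeps the method outputs an estimate $\hat z=(\hat\lambda,\hat u_1,\dots,\hat u_m)$, again an arbitrary function of the answers. With the origin as the starting point, the best possible relative error is
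\[
\mathcal E_K(\mathcal S):=\inf_{\text{methods}}\ \sup_{\text{problems in }\mathcal P,\ z^*\ne0}\ \frac{\|\hat z-z^*\|}{\|z^*\|}.
\]

For each group define
\[
R_t:=\sum_{i\in S_t}r_i,\qquad\bar r_t:=\max\Big\{\frac{R_t}2,\ \max_{i\in S_t}r_i\Big\},\qquad\underline r_t:=R_t-\bar r_t.
\]
A block $i\in S_t$ is \emph{dominant} if $r_i>R_t/2$. We call the schedule \emph{regular} if the product $P:=\bar r_t\underline r_t$ is the same for all groups. For any constants $\mu_i,L_i$, the Jacobi schedule ($G=1$) and all Gauss--Seidel schedules ($G=m$, $P=0$) are regular. So is any division of identical blocks into groups of equal size.

\begin{theorem}\label{thmMain}
Let $\mathcal S$ be a regular schedule. The equation
\begin{equation}\label{eqTheta}
F(\theta):=\sum_{t=1}^G\arsinh\frac{R_t\sinh\theta}{\sqrt{1-4P\sinh^2\theta}}=\theta
\end{equation}
has exactly one root $\theta>0$ with $4P\sinh^2\theta<1$. There is a constant $C$, depending only on $\mathcal S$ and the $\mu_i,L_i$, such that
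\[
e^{-K\theta}\le\mathcal E_K(\mathcal S)\le Ce^{-K\theta}\qquad\hbox{for all }K\ge1.
\]
For $G=1$ the root is $\tJ$, and for $G=m$ it is $\tGS$.
\end{theorem}

\noindent{\bf Proof}. We have $F(0)=0$ and $F'(0)=r<1$. If $P>0$, then $F$ tends to infinity at a finite argument. If $P=0$, then every group is a singleton and $F(\theta)/\theta\to m\ge2$. In both cases a positive root exists. Theorems \ref{thmLower} and \ref{thmUpper} below give the two bounds for \emph{any} positive root, and these bounds cannot hold for two different exponents. For $G=1$, equation \eqref{eqTheta} says $1-4P\sinh^2\theta=r^2$, which is \eqref{eqJ}. For $G=m$ it is \eqref{eqGS}. \hfill$\square$

\medskip
Both bounds use the following change of variables. By the Baillon--Haddad theorem, $(\nabla g_i-\mu_iI)/(L_i-\mu_i)$ is firmly nonexpansive \cite{BC}. Hence
\[
N_i(\lambda):=\frac{(L_i+\mu_i)\lambda-2\nabla g_i(\lambda)}{L_i-\mu_i}
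\]
is nonexpansive. The optimality condition $\sum_i\nabla g_i(\lambda^*)=b$ becomes
\begin{equation}\label{fixed}
\lambda^*=\hat b+\sum_ir_iy_i^*,\qquad y_i^*:=N_i(\lambda^*),\qquad\hat b:=\frac{2b}{L+\mu},
\end{equation}
and the solve \eqref{solve} becomes
\begin{equation}\label{solveN}
\lambda_i-\eta N_i(\lambda_i)=\frac{2\eta}{L_i-\mu_i}\,v,\qquad\eta:=\frac{L_i-\mu_i}{L_i+\mu_i+2\sigma}.
\end{equation}
As $\sigma$ ranges over $(-\mu_i,\infty)$, the number $\eta$ ranges over $(0,1)$.

For the rest of this section, fix a regular schedule and a positive root $\theta$ of \eqref{eqTheta}. Put $s:=\sinh\theta$ and $c:=\sqrt{1-4Ps^2}$, and define $\phi_t>0$ and $\psi_t\ge0$ by
\[
c\sinh\phi_t=R_ts,\qquad\sinh\psi_t=(\bar r_t-\underline r_t)s.
\]
Thus $\phi_1+\dots+\phi_G=\theta$, and $\psi_t>0$ exactly when $S_t$ has a dominant block. For $i\in S_t$ let
\[
\epsilon_i:=\begin{cases}-\psi_t&\hbox{if $i$ is dominant},\\ \psi_t&\hbox{otherwise},\end{cases}\qquad\chi_i:=\theta+\epsilon_i,\qquad\eta_i:=e^{-\chi_i}.
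\]

We also need weights that grow along the iteration. Let
\[
a_t:=\exp(2\phi_1+\dots+2\phi_{t-1}+\phi_t),\qquad d_j^t:=e^{-\theta}a_{t'},
\]
where $t'$ is the first stage with $t'\ge t$ and $j\in S_{t'}$. Then $a_{t+G}=e^{2\theta}a_t$. Stage $t$ raises the weight of each block in $S_t$ from $d_i^t=a_te^{-\theta}$ to $d_i^{t+1}=a_te^\theta$, and it leaves the other weights unchanged. Finally, set
\[
\alpha_t:=\sum_jr_jd_j^t,\qquad\gamma_t:=\sum_j\frac{r_j}{d_j^t},\qquad B_t:=\cosh\psi_t-R_t\cosh\theta.
\]

\begin{lemma}\label{lemId}
The following hold for every $t\ge1$.
\begin{itemize}
\item[(a)] $\alpha_t=ca_te^{-\phi_t}$, $\ \alpha_{t+1}=ca_te^{\phi_t}$, and $\alpha_t\gamma_t=c^2$.
\item[(b)] $\sum_{j\notin S_t}r_jd_j^t/a_t=\sum_{j\notin S_t}r_ja_t/d_j^t=B_t$.
\item[(c)] $B_t\cosh\psi_t+\sum_{i\in S_t}r_i\cosh\chi_i=1$.
\item[(d)] If $i_0\in S_t$ is dominant, then
\[
r_{i_0}\sinh\chi_{i_0}=B_t\sinh\psi_t+\sum_{i\in S_t\setminus\{i_0\}}r_i\sinh\chi_i.
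\]
\item[(e)] $0<\eta_i<r$ for all $i$. In particular, $\chi_i>0$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}. See the Appendix.

\subsection{The Lower Bound}

The hard instance is a chain of three-dimensional spaces, one for each stage. A stage can reach only the next space in the chain, and the solution decays along the chain by exactly $e^{-\theta}$ per sweep.

\begin{lemma}\label{lemChain}
Let $K\ge1$ and $T=GK$. There exist a Euclidean space
\[
\mathcal H=V_1\oplus\dots\oplus V_T\oplus V_\infty\qquad\hbox{(orthogonal sum)}
\]
of dimension at most $3T+m$, vectors $\lambda^\circ,y_i^\circ,h_i\in\mathcal H$, and symmetric operators $H_i$ on $\mathcal H$ with $\|H_i\|\le1$, with the following properties.
\begin{itemize}
\item[1.] $y_i^\circ=H_i\lambda^\circ+h_i$ for all $i$, and $\lambda^\circ=\sum_ir_iy_i^\circ\ne0$.
\item[2.] If $t\le T$ and $i\in S_t$, then $H_i$ has an invariant subspace $W\ni h_i$ with
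\[
V_1\oplus\dots\oplus V_{t-1}\subseteq W\subseteq V_1\oplus\dots\oplus V_t.
\]
\item[3.] $\|\Pi_{V_\infty}y\|=e^{-K\theta}\|y\|$ for every $y\in\operatorname{span}\{y_1^\circ,\dots,y_m^\circ\}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}. See the Appendix.

\begin{theorem}\label{thmLower}
Let $K\ge1$ and $\ell\ge4m(K+1)$. For every method with the regular schedule $\mathcal S$, there is a problem in $\mathcal P$ with $A_i=I_\ell$, $b=0$, quadratic $g_i$ and $\lambda^*\ne0$, on which the output after $K$ sweeps satisfies
\[
\|\hat\lambda-\lambda^*\|\ge e^{-K\theta}\|\lambda^*\|,\qquad\|\hat u_i-u_i^*\|\ge e^{-K\theta}\|u_i^*\|\quad(i=1,\dots,m).
\]
If all $\mu_i$ are positive, then $\mathcal X_i=\R^\ell$ and the $f_i$ are strongly convex quadratics.
\end{theorem}

\noindent{\bf Proof}. For a linear isometry $U:\mathcal H\to\R^\ell$, define
\[
g_i(\lambda):=\frac{L_i+\mu_i}4\|\lambda\|^2-\frac{L_i-\mu_i}4\big\langle\lambda,\ UH_iU^T\lambda+2Uh_i\big\rangle.
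\]
The Hessian of $g_i$ has its spectrum in $[\mu_i,L_i]$. The conjugate of $g_i$ is a strongly convex quadratic $f_i$ restricted to an affine set $\mathcal X_i$, and $\mathcal X_i=\R^\ell$ if $\mu_i>0$. With $A_i=I_\ell$ and $b=0$, this gives a problem in $\mathcal P$ with $N_i(\lambda)=UH_iU^T\lambda+Uh_i$. By \eqref{fixed} and property 1, its solution is $\lambda^*=U\lambda^\circ$, and $y_i^*=Uy_i^\circ$.

We choose $U$ while the method runs. Suppose that $U$ is defined on $V_1\oplus\dots\oplus V_{t-1}$ and that the method has chosen its inputs for stage $t$. Extend $U$ isometrically to $V_t$, so that $UV_t$ is orthogonal to all input vectors of stages $1,\dots,t$. All later extensions will be orthogonal to these vectors as well.

Consider an input $(\sigma,v)$ for a block $i\in S_t$, and let $v'$ be the right-hand side of \eqref{solveN}. For the final $U$, the vector $U^Tv'$ lies in $V_1\oplus\dots\oplus V_{t-1}$ and is already determined. The solution of \eqref{solveN} is
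\[
\lambda_i=(v'-UU^Tv')+U(I-\eta H_i)^{-1}(U^Tv'+\eta h_i).
\]
By property 2, the vector $(I-\eta H_i)^{-1}(U^Tv'+\eta h_i)$ lies in $V_1\oplus\dots\oplus V_t$. The answer $(\lambda_i,v-\sigma\lambda_i)$ therefore does not depend on the later extensions, and the construction can continue.

After stage $T$ the method outputs $m+1$ vectors. Extend $U$ to $V_\infty$ so that $UV_\infty$ is orthogonal to these vectors and to all $mK$ input vectors. All extensions are possible because $(3T+m)+mK+(m+1)\le4m(K+1)$.

Each of $\lambda^*,u_1^*,\dots,u_m^*$ lies in $U\operatorname{span}\{y_j^\circ\}$. Projecting the errors onto $UV_\infty$ and using property 3 gives the claim. \hfill$\square$

\medskip
Since $A_i=I_\ell$ here, a solve already returns $x_i=u_i$, and the linearized subproblems of \cite{WHML} are solves too. The lower bound thus also applies to the inexact variants considered there.

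\subsection{An Optimal Method for Every Regular Schedule}

The method keeps an estimate $y_j$ of each $y_j^*$. It solves block $i$ with $\eta=\eta_i$, that is, with
\begin{equation}\label{sigma}
\sigma_i:=\tfrac12\big((L_i-\mu_i)e^{\chi_i}-L_i-\mu_i\big).
\end{equation}

\begin{center}
\begin{tabular}{@{}l@{}}\toprule
{\bf Algorithm 2: Optimal Splitting for a Regular Schedule}\\ \midrule
Initialize $y_1^1=\dots=y_m^1=0$.\\
For $t=1,2,\dots$, do\\
\quad$\bullet$ Set $\lambda^t=\hat b+\sum_jr_jy_j^t$.\\[2pt]
\quad$\bullet$ For each $i\in S_t$, solve $\lambda_i^t-\eta_iN_i(\lambda_i^t)=\lambda^t-\eta_iy_i^t$.\\[2pt]
\quad$\bullet$ Set $\Delta_i=N_i(\lambda_i^t)-y_i^t$ for $i\in S_t$, and $\Delta_j=0$ for $j\notin S_t$.\\[2pt]
\quad$\bullet$ Set $\xi=0$ if $c=1$, and $\xi=\frac{2s}{1-c^2}\sum_{i\in S_t}r_i(ce^{\phi_t-\theta}-\eta_i)\Delta_i$ otherwise.\\[2pt]
\quad$\bullet$ Set $y_j^{t+1}=y_j^t+(1-e^{-2\theta})\Delta_j+(a_t/d_j^{t+1})\,\xi$ for all $j$.\\ \bottomrule
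\end{tabular}
\end{center}

The coefficients are the same in every sweep. For a Gauss--Seidel schedule we have $c=1$, so a stage consists of one solve, with $\eta_i=\exp(\arsinh(r_is)-\theta)$, followed by the relaxation
\[
y_i\leftarrow e^{-2\theta}y_i+(1-e^{-2\theta})N_i(\lambda_i).
\]

By \eqref{sigma}, $\sigma_i>0$ if and only if $\eta_i<(L_i-\mu_i)/(L_i+\mu_i)$. Lemma \ref{lemId}(e) shows that this holds whenever $L_i\ge\kappa\mu_i$. In particular, all solves are ADMM subproblems when the ratios $L_i/\mu_i$ are equal.

For the analysis, given $e=(e_1,\dots,e_m)\in(\R^\ell)^m$, write
\[
\bar e:=\sum_jr_je_j,\qquad p_i(e):=\bar e-\eta_ie_i,\qquad q_i(e):=e_i-\eta_i\bar e,
\]
and
\[
Q_t(e):=\sum_jr_jd_j^t\big(\|e_j\|^2-\|\bar e\|^2\big),\qquad\rho_i:=\frac{2sr_i}{1-\eta_i^2}.
\]
For all vectors $x,y$,
\begin{equation}\label{mobius}
\|y-\eta x\|^2-\|x-\eta y\|^2=(1-\eta^2)\big(\|y\|^2-\|x\|^2\big).
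\end{equation}
Since $d_i^{t+1}-d_i^t=2sa_t$ for $i\in S_t$, the following two expressions agree:
\begin{equation}\label{Psi}
\Psi_t(e):=\frac{Q_t(e)}{a_t}-\sum_{i\in S_t}\rho_i\|p_i(e)\|^2=\frac{Q_{t+1}(e)}{a_t}-\sum_{i\in S_t}\rho_i\|q_i(e)\|^2.
\end{equation}

\begin{lemma}\label{lemPSD}
$\Psi_t(e)\ge0$ for all $t$ and $e$.
\end{lemma}

\noindent{\bf Proof}. See the Appendix.

\begin{theorem}\label{thmUpper}
Apply Algorithm 2 to a problem in $\mathcal P$. If stage $t$ belongs to sweep $K$ and $i\in S_t$, then
\begin{equation}\label{upper}
r_i\tanh(\chi_i/2)\,\|\lambda_i^t-\lambda^*\|^2\le\frac{e^{-2(K-1)\theta}}{1-e^{-2\theta}}\sum_jr_j\|y_j^*\|^2.
\end{equation}
Consequently $\mathcal E_K(\mathcal S)\le Ce^{-K\theta}$, with $C$ depending only on $\mathcal S$ and the $\mu_i,L_i$.
\end{theorem}

\noindent{\bf Proof}. Let $e^t:=y^t-y^*$, so that $\bar e^t=\lambda^t-\lambda^*$. For $i\in S_t$ the solve gives
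\[
\lambda_i^t-\lambda^*=\bar e^t+\eta_i\Delta_i,\qquad N_i(\lambda_i^t)-y_i^*=e_i^t+\Delta_i.
\]
Call these two vectors $x$ and $y$. Then $\|y\|\le\|x\|$, and
\[
x-\eta_iy=p_i(e^t),\qquad y-\eta_ix=q_i(e^t)+(1-\eta_i^2)\Delta_i.
\]
By \eqref{mobius} and the triangle inequality,
\begin{equation}\label{nonexp}
\|q_i(e^t)+(1-\eta_i^2)\Delta_i\|\le\|p_i(e^t)\|,\qquad(1-\eta_i)\|\lambda_i^t-\lambda^*\|\le\|p_i(e^t)\|.
\end{equation}

Consider the quadratic function
\[
J(h):=\Psi_t(h)+\sum_{i\in S_t}\rho_i\|q_i(h)-(1-\eta_i^2)\Delta_i\|^2.
\]
It is nonnegative by Lemma \ref{lemPSD}. By \eqref{Psi}, it differs by a constant from $Q_{t+1}(h)/a_t-4s\sum_ir_i\langle\Delta_i,q_i(h)\rangle$. Since $\alpha_{t+1}/a_t=ce^{\phi_t}$, its critical points are the solutions of
\begin{equation}\label{critical}
\frac{d_j^{t+1}}{a_t}h_j-ce^{\phi_t}\bar h=2s\Big(\Delta_j-\sum_ir_i\eta_i\Delta_i\Big),\qquad j=1,\dots,m.
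\end{equation}

We check that $h=y^{t+1}-y^t$ solves \eqref{critical}. For this $h$,
\[
\frac{d_j^{t+1}}{a_t}h_j=2s\Delta_j+\xi,\qquad\bar h=2se^{-\theta}\sum_ir_i\Delta_i+ce^{-\phi_t}\xi,
\]
where we used $a_t\gamma_{t+1}=ce^{-\phi_t}$. So \eqref{critical} reduces to
\[
(1-c^2)\xi=2s\sum_{i\in S_t}r_i(ce^{\phi_t-\theta}-\eta_i)\Delta_i.
\]
If $c<1$, this is the definition of $\xi$. If $c=1$, then $S_t=\{i\}$, $\psi_t=\phi_t$ and $\eta_i=e^{\phi_t-\theta}$, so both sides vanish.

Expanding $J$ around this critical point gives $J(-e^t)=J(h)+Q_{t+1}(e^{t+1})/a_t$. Together with \eqref{nonexp} and \eqref{Psi}, this yields
\[
\frac{Q_{t+1}(e^{t+1})}{a_t}\le J(-e^t)\le\Psi_t(e^t)+\sum_{i\in S_t}\rho_i\|p_i(e^t)\|^2=\frac{Q_t(e^t)}{a_t}.
\]
Hence $Q_t(e^t)$ is nonincreasing. By \eqref{nonexp}, Lemma \ref{lemPSD} and $d_j^1\le e^\theta$,
\[
a_t\rho_i(1-\eta_i)^2\|\lambda_i^t-\lambda^*\|^2\le Q_t(e^t)\le Q_1(-y^*)\le e^\theta\sum_jr_j\|y_j^*\|^2.
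\]
Here $\rho_i(1-\eta_i)^2=2sr_i\tanh(\chi_i/2)$, and $a_t\ge e^{2(K-1)\theta}$ in sweep $K$. This proves \eqref{upper}.

Finally, output one of the $\lambda_i^t$ and all the vectors $\nabla g_i(\lambda_i^t)$ from sweep $K$. The gradients are Lipschitz, and each $y_j^*$ is a fixed linear combination of $\lambda^*$ and $u_j^*$. The bound on $\mathcal E_K(\mathcal S)$ follows. \hfill$\square$

\subsection{An Optimal Two-Block Method}

The parallel rate can be reached without leaving the two-block framework of \cite{WHML}. Let $G=1$, so that $\theta=\tJ$ and $B_t=0$. Define
\[
\beta_i:=\tfrac12(L_i-\mu_i)\sinh\chi_i,\qquad\delta_i:=\tfrac12\big((L_i-\mu_i)\cosh\chi_i-L_i-\mu_i\big).
\]
Then $\beta_i+\delta_i=\sigma_i$ and $\delta_i>-\mu_i$. Lemma \ref{lemId}(c) gives $\sum_i\delta_i=0$. The dual of \eqref{primal} is therefore equivalent to the convex two-block problem
\begin{equation}\label{dualsplit}
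\min\ \sum_{i=1}^m\Big(g_i(\lambda_i)+\frac{\delta_i}2\|\lambda_i\|^2\Big)-\langle b,\lambda\rangle\quad\hbox{s.t.}\quad\lambda_i=\lambda,\ i=1,\dots,m.
\end{equation}
We apply Peaceman--Rachford splitting, with penalty $\beta_i$ on the $i$th constraint.

\begin{center}
\begin{tabular}{@{}l@{}}\toprule
{\bf Algorithm 3: Rebalanced Dual Splitting for \eqref{dualsplit}}\\ \midrule
Initialize $v_1^0,\dots,v_m^0$.\\
For $k=0,1,2,\dots$, do\\
\quad$\bullet$ Solve $\nabla g_i(\lambda_i^k)+\sigma_i\lambda_i^k=\beta_iv_i^k$ for all $i$.\\[2pt]
\quad$\bullet$ Set $\lambda^k=\big(b+\sum_i\beta_i(2\lambda_i^k-v_i^k)\big)/\sum_i\beta_i$.\\[2pt]
\quad$\bullet$ Set $v_i^{k+1}=v_i^k+2(\lambda^k-\lambda_i^k)$ for all $i$.\\ \bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thmPR}
Let $v_i^*:=(u_i^*+\sigma_i\lambda^*)/\beta_i$. On every problem in $\mathcal P$, Algorithm 3 satisfies
\[
\sum_ir_i(1-\eta_i^2)\|v_i^{k+1}-v_i^*\|^2\le e^{-2\tJ}\sum_ir_i(1-\eta_i^2)\|v_i^k-v_i^*\|^2,
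\]
and $\|\lambda_i^k-\lambda^*\|\le\|v_i^k-v_i^*\|$ for all $i$.
\end{theorem}

\noindent{\bf Proof}. Put $\tau_i:=(1-\eta_i^2)/2=\eta_i\sinh\chi_i$. By \eqref{solveN}, the first step reads $\lambda_i^k-\eta_iN_i(\lambda_i^k)=\tau_iv_i^k$, and likewise $\lambda^*-\eta_iy_i^*=\tau_iv_i^*$. The second claim follows, since $N_i$ is nonexpansive and $\tau_i\le1-\eta_i$.

Let $y_i:=N_i(\lambda_i^k)+\eta_i(\lambda^k-\lambda_i^k)$ and $e:=y-y^*$. Then
\[
\sinh\chi_i\,(2\lambda_i^k-v_i^k)=N_i(\lambda_i^k)-\eta_i\lambda_i^k=y_i-\eta_i\lambda^k.
\]
Because $\sum_ir_i(\sinh\chi_i+\eta_i)=\sum_ir_i\cosh\chi_i=1$, the second step becomes $\lambda^k=\hat b+\sum_ir_iy_i$. The third becomes $\tau_iv_i^{k+1}=\lambda^k-\eta_iy_i$. Using \eqref{mobius} and the nonexpansiveness of $N_i$, we obtain
\[
p_i(e)=\tau_i(v_i^{k+1}-v_i^*),\qquad\|q_i(e)\|\le\tau_i\|v_i^k-v_i^*\|.
\]
For $G=1$ we have $Q_2=e^{2\theta}Q_1$, so \eqref{Psi} and Lemma \ref{lemPSD} give
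\[
\sum_i\rho_i\|q_i(e)\|^2-e^{2\theta}\sum_i\rho_i\|p_i(e)\|^2=(e^{2\theta}-1)\Psi_1(e)\ge0.
\]
It remains to note that $\rho_i\tau_i^2=\frac s2r_i(1-\eta_i^2)$. \hfill$\square$

\medskip
If no block is dominant, then $\eta_i=e^{-\tJ}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for all $i$. In that case the solve of block $i$ is an ADMM subproblem as soon as $L_i>\sqrt\kappa\,\mu_i$.

\subsection{Discussions}

Equation \eqref{eqGS} has a geometric meaning. The form $Q_t$ is nonnegative exactly when $\alpha_t\gamma_t\le1$. In the sequential case the points $(\alpha_t,\gamma_t)$ lie on the hyperbola $\alpha\gamma=1$. Solving block $i$ moves the point along a chord that subtends the hyperbolic angle $2\arsinh(r_i\sinh\theta)$. A full sweep must cover the angle $2\theta$, whatever the order of the chords.

Several ingredients of the proofs come from earlier work. Choosing the isometry $U$ during the run is the resisting oracle argument of Nemirovsky and Yudin \cite{NY}. Chains whose links are distributed among several functions appear in \cite{AS,WS,SBBLM}. The contraction property of reflected resolvents, expressed here by \eqref{mobius}, underlies \cite{LM,GB}. Recentering a quadratic bound on the solution after each query is the idea of geometric descent \cite{BLS}. The choice of the $\beta_i$ is a metric selection in the sense of \cite{GB}, and the transition at $r_i=r/2$ was suggested by the condition of Forsythe and Straus \cite{FS} for an optimal diagonal scaling. Moving quadratic terms between functions is the device of \cite{BR}, and we claim no novelty for the upper bound when $m=2$. The new parts are the chain of Lemma \ref{lemChain}, the weights $d_j^t$ and the method built on them, which together make the two bounds meet for every $m$.

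\section{Comparison of the Rates}\label{secCompare}

\subsection{Parallel versus Sequential Updates}

\begin{corollary}\label{corTwo}
For every class $\mathcal P$ we have $\tJ\le\tGS\le2\tJ$, and $\tGS=2\tJ$ if and only if $m=2$. Every schedule $\mathcal S$, regular or not, satisfies
\[
e^{-K\tGS}\le\mathcal E_K(\mathcal S)\le Ce^{-K\tJ}.
\]
If $\kappa\to\infty$ while the proportions $\pi_i:=r_i/r$ stay fixed, then, with $\bar\pi:=\bar r/r$,
\[
\frac{\tGS}{\tJ}\longrightarrow\sqrt{\frac{12\bar\pi(1-\bar\pi)}{1-\sum_i\pi_i^3}}\in(\sqrt3,2].
\]
\end{corollary}

\noindent{\bf Proof}. A method with schedule $\mathcal S$ can imitate any Jacobi method. It can itself be imitated by a Gauss--Seidel method that lists the groups consecutively. This gives the bounds on $\mathcal E_K(\mathcal S)$, and also $\tJ\le\tGS$.

For the Jacobi schedule, $\cosh\psi_1=r\cosh\tJ$ and $\sinh\psi_1=(2\bar r-r)\sinh\tJ$. Therefore
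\[
\sinh(\tJ+\psi_1)=\bar r\sinh2\tJ,\qquad\sinh(\tJ-\psi_1)=(r-\bar r)\sinh2\tJ.
\]
The function $\varphi(x):=\arsinh(x\sinh2\tJ)$ is strictly concave on $[0,\infty)$, and the vector $(\bar r,r-\bar r,0,\dots,0)$ majorizes $(r_1,\dots,r_m)$. By Karamata's inequality,
\[
\sum_i\varphi(r_i)\ge\varphi(\bar r)+\varphi(r-\bar r)=2\tJ.
\]
Equality holds exactly when the two vectors agree up to order, that is, when $m=2$. Since $F(\theta)<\theta$ for small $\theta>0$, the unique positive root of \eqref{eqGS} is at most $2\tJ$, with equality exactly when $m=2$.

For any regular schedule, Taylor expansion gives, uniformly in $r\le1$,
\begin{equation}\label{taylor}
F(\theta)=r\theta+\frac16\Big(r+12Pr-\sum_{t=1}^GR_t^3\Big)\theta^3+O(\theta^5).
\end{equation}
As $1-r\sim2/\kappa$, locating the sign change of $F(\theta)-\theta$ yields
\[
\kappa\tJ^2\to\frac1{\bar\pi(1-\bar\pi)},\qquad\kappa\tGS^2\to\frac{12}{1-\sum_i\pi_i^3}.
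\]
If $\bar\pi=1/2$, the square of the limiting ratio clearly exceeds $3$. Otherwise $\sum_i\pi_i^3>\bar\pi^3$, and the square exceeds $12\bar\pi/(1+\bar\pi+\bar\pi^2)\ge24/7$. \hfill$\square$

\medskip
Table 1 specializes \eqref{eqTheta} and \eqref{taylor} to blocks with identical constants. For large $\kappa$, dividing the blocks into two equal groups of at least two blocks gains a factor $\sqrt2$ over the Jacobi schedule. With many blocks, a fully sequential sweep gains only about $\sqrt3$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\multicolumn{3}{c}{\small Table 1. Optimal exponents for $m$ blocks with identical constants}\\ \hline
Schedule & Quantity equal to $\frac{\kappa+1}{\kappa-1}$ & $\lim_{\kappa\to\infty}\sqrt\kappa\,\theta$\\ \hline
Jacobi & $\cosh\theta$ & $2$\\ \hline
$G$ equal groups, $m/G\ge2$ & $\sinh\theta/(G\tanh(\theta/G))$ & $\sqrt{12/(1+2G^{-2})}$\\ \hline
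Gauss--Seidel & $\sinh\theta/(m\sinh(\theta/m))$ & $\sqrt{12/(1-m^{-2})}$\\ \hline
\end{tabular}
\end{center}

\subsection{The Original Splitting ADMM}

Two scalar examples, of the kind used in \cite{GB}, limit what Algorithm 1 can achieve.

\begin{proposition}\label{propADMM}
Suppose that $\mu_1=\dots=\mu_m=\mu_0$ and $L_1\ge L_2\ge\dots\ge L_m$. For every $\beta>0$ there is a problem in $\mathcal P$ with $\ell=1$ and $z^*\ne0$ on which the iterates $z^k=(\lambda^k,A_1x_1^k,\dots,A_mx_m^k)$ of Algorithm 1, started from zero, satisfy
\[
\|z^k-z^*\|\ge\big(1+\sqrt{\mu_0/L_2}\big)^{-k}\|z^*\|\qquad\hbox{for all }k.
\]
\end{proposition}

\noindent{\bf Proof}. Take $A_i=1$, $\mathcal X_i=\R$ and $b=0$.

If $\beta\le(\mu_0L_2)^{-1/2}$, let $f_i(x)=x+x^2/(2\mu_0)$ for all $i$. Then $z^*=(1,0,\dots,0)$ and $1-\lambda^k=(1+\beta\mu_0)^{-k}$.

Otherwise let $f_1(x)=(x-1)^2/(2L_2)$, $f_2(x)=(x+1)^2/(2L_2)$, and $f_i(x)=x^2/(2\mu_0)$ for $i\ge3$. Then $z^*=(0,1,-1,0,\dots,0)$ and $z^*-z^k=(1+1/(\beta L_2))^{-k}z^*$. \hfill$\square$

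\medskip
For these constants, the exponent of Algorithm 1 is thus at most $\sqrt{\mu_0/L_2}$. By contrast, $\tJ\ge2/\sqrt\kappa$ when no block is dominant. For identical blocks the gap is at least a factor two.

For a larger gap, take $L_1=L_2=\Lambda\ge3m\mu_0$ and $L_i=\Lambda/m$ for $i\ge3$. Then $\kappa<3\Lambda/(m\mu_0)$, so $\tJ>\sqrt m\sqrt{\mu_0/L_2}$. Moreover $L_i>\sqrt\kappa\,\mu_0$ for all $i$. Hence Algorithm 3, using only ADMM subproblems, has a worst-case exponent more than $\sqrt m$ times that of Algorithm 1 with any $\beta$.

\subsection{The Hypotheses for Linear Convergence}

Theorem \ref{thmPR} needs only one positive $\mu_i$. So if all $f_i$ are strongly convex, it is enough for a single block to be unconstrained and smooth and to have a matrix of full row rank.

There is little room for further weakening. Suppose that all $\mu_i$ are zero, or that two of the $L_i$ are allowed to be infinite. By \eqref{eqJ}, the resulting class contains classes $\mathcal P$ with arbitrarily small $\tJ$. Corollary \ref{corTwo} then shows that no method, with any schedule and any number of sweeps, guarantees a relative error below one.

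\section{Conclusion}\label{secConclusion}

For problems with a smooth and strongly convex dual, we have determined the optimal linear rates of deterministic Jacobi and Gauss--Seidel splitting, and of all regular schedules between them. The two-block strategy of \cite{WHML} attains the optimal parallel rate once it is weighted, rebalanced and fully relaxed. No deterministic method with a fixed cyclic order has a worst-case exponent more than twice as large.

Two cases remain open. For irregular schedules we have only the bounds of Corollary \ref{corTwo}. And when some $\sigma_i$ in \eqref{sigma} is not positive, we do not know whether ADMM subproblems alone can reach the same rate. The restriction to deterministic schedules cannot simply be dropped, since sampling the blocks at random is faster in expectation for large $m$ \cite{WS}.

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{lemId}}. (a) By the definitions of the weights and of $\phi_t$,
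\begin{equation}\label{incr}
\alpha_{t+1}-\alpha_t=2sR_ta_t=2ca_t\sinh\phi_t,\qquad\gamma_t-\gamma_{t+1}=\frac{2sR_t}{a_t}=\frac{2c\sinh\phi_t}{a_t}.
\end{equation}
Since $a_{t+1}e^{-\phi_{t+1}}=a_te^{\phi_t}$, the numbers $\alpha_t-ca_te^{-\phi_t}$ and $\gamma_t-ce^{\phi_t}/a_t$ do not depend on $t$. Replacing $t$ by $t+G$ multiplies them by $e^{2\theta}$ and $e^{-2\theta}$ respectively. Both are therefore zero.

(b) By (a), the two sums equal $ce^{-\phi_t}-R_te^{-\theta}$ and $ce^{\phi_t}-R_te^\theta$. Since $c\sinh\phi_t=R_ts$, both equal $c\cosh\phi_t-R_t\cosh\theta$. Moreover,
\[
c^2\cosh^2\phi_t=1-4\bar r_t\underline r_ts^2+R_t^2s^2=1+(\bar r_t-\underline r_t)^2s^2=\cosh^2\psi_t.
\]

(c) We have $s\sum_{i\in S_t}r_i\sinh\epsilon_i=-\sinh^2\psi_t$. By the addition formula, the left-hand side of (c) is $(B_t+R_t\cosh\theta)\cosh\psi_t-\sinh^2\psi_t=1$.

(d) Here $r_{i_0}=\bar r_t$, and
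\begin{align*}
\bar r_t\sinh(\theta-\psi_t)-\underline r_t\sinh(\theta+\psi_t)&=(\bar r_t-\underline r_t)s\cosh\psi_t-R_t\cosh\theta\sinh\psi_t\\
&=B_t\sinh\psi_t.
\end{align*}

(e) For $j\notin S_t$ we have $d_j^t>a_te^{-\theta}$. So (b) gives $B_t\le(r-R_t)e^\theta$, strictly if $G\ge2$. If $G=1$, then $\underline r_t>0$ because $m\ge2$. In either case
\[
e^{\psi_t}=\cosh\psi_t+\sinh\psi_t=B_t+R_te^\theta-2\underline r_ts<re^\theta.
\]
Hence $\eta_i\le e^{\psi_t-\theta}<r$ for $i\in S_t$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Lemma \ref{lemChain}}. \emph{Step 1: a closed polygon.} Fix a unit vector $\omega\in\R^2$. We choose unit vectors $\omega_1,\dots,\omega_m\in\R^2$ such that, for every group,
\begin{equation}\label{polygon}
B_t\sinh\psi_t\,\omega+\sum_{i\in S_t}r_i\sinh\chi_i\,\omega_i=0.
\end{equation}
If $S_t$ has a dominant block $i_0$, take $\omega_{i_0}=-\omega$ and $\omega_i=\omega$ for the other $i\in S_t$, and use Lemma \ref{lemId}(d).

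Otherwise $\psi_t=0$ and $\chi_i=\theta$, so we need $\sum_{i\in S_t}r_i\omega_i=0$. List the $r_i$ with $i\in S_t$, and find the term at which the partial sums first exceed $R_t/2$. This term, the sum of the earlier terms and the sum of the later terms are each at most $R_t/2$. They are therefore the side lengths of a possibly degenerate triangle. Let $\omega_i$ be the direction of the side that contains $r_i$.

\emph{Step 2: the solution.} Let $V_t=\R\times\R^2$ for all $t\ge1$, and let $\nu_t:=\sqrt{2sR_t/a_t}$. In the Hilbert sum $\bigoplus_{t\ge1}V_t$, define vectors by their components:
\begin{align*}
\lambda^\circ[t]&:=\nu_t\,(1,0),\\
y_i^\circ[t]&:=\frac{\nu_t}{\cosh\psi_t}\,(\cosh\theta,\ \sinh\chi_i\,\omega_i)&&(i\in S_t),\\
y_j^\circ[t]&:=\frac{\nu_t}{\cosh\psi_t}\,\frac{a_t}{d_j^t}\,(1,\ \sinh\psi_t\,\omega)&&(j\notin S_t).
\end{align*}
Replacing $t$ by $t+G$ multiplies every component by $e^{-\theta}$, so these vectors are square summable. Lemma \ref{lemId}(b), the identity $B_t+R_t\cosh\theta=\cosh\psi_t$ and \eqref{polygon} give $\sum_jr_jy_j^\circ=\lambda^\circ$.

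Let $V_\infty$ be the span of the projections of $y_1^\circ,\dots,y_m^\circ$ onto $\bigoplus_{t>T}V_t$. Then $\mathcal H=V_1\oplus\dots\oplus V_T\oplus V_\infty$ contains $\lambda^\circ$ and all $y_j^\circ$, and its dimension is at most $3T+m$. Property 3 follows from the scaling of the components.

\emph{Step 3: layers of equal length.} Fix a block $i$. For a closed subspace $W$, put
\[
X(W):=\|\Pi_Wy_i^\circ\|^2-\|\Pi_W\lambda^\circ\|^2.
\]
This quantity is additive over orthogonal sums. Let $t$ be a stage with $i\in S_t$. Both $\lambda^\circ[t]$ and $y_i^\circ[t]$ lie in the span of the orthonormal vectors
\[
n_t:=\frac{(e^{-\epsilon_i/2},\ e^{\epsilon_i/2}\omega_i)}{\sqrt{2\cosh\psi_t}},\qquad n_t':=\frac{(e^{\epsilon_i/2},\ -e^{-\epsilon_i/2}\omega_i)}{\sqrt{2\cosh\psi_t}}
\]
of $V_t$. From $\theta=\chi_i-\epsilon_i$ we get $\cosh\theta\pm e^{\pm\epsilon_i}\sinh\chi_i=e^{\pm\chi_i}\cosh\psi_t$. It follows that
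\[
\langle y_i^\circ,n_t\rangle=e^{\chi_i}\langle\lambda^\circ,n_t\rangle,\qquad\langle y_i^\circ,n_t'\rangle=e^{-\chi_i}\langle\lambda^\circ,n_t'\rangle,
\]
and therefore
\[
X(\R n_t)=\nu_t^2e^\theta\frac{\sinh\chi_i}{\cosh\psi_t},\qquad X(V_t\ominus\R n_t)=-\nu_t^2e^{-\theta}\frac{\sinh\chi_i}{\cosh\psi_t}.
\]
Since $\nu_{t+G}^2=e^{-2\theta}\nu_t^2$, we conclude that
\begin{equation}\label{ends}
X(V_t\ominus\R n_t)+X(\R n_{t+G})=0.
\end{equation}

For $t<t'<t+G$ we have $i\notin S_{t'}$ and $d_i^{t'}=a_te^\theta$. By \eqref{incr},
\[
X(V_{t'})=\frac{\nu_{t'}^2a_{t'}^2}{a_t^2e^{2\theta}}-\nu_{t'}^2=\frac{\alpha_{t'+1}-\alpha_{t'}}{a_t^2e^{2\theta}}-(\gamma_{t'}-\gamma_{t'+1}).
\]
Summing over $t'$ gives
\begin{equation}\label{middle}
\sum_{t'=t+1}^{t+G-1}X(V_{t'})=\frac{\alpha_{t+G}-\alpha_{t+1}}{a_t^2e^{2\theta}}-(\gamma_{t+1}-\gamma_{t+G})=0,
\end{equation}
because both terms equal $c(e^{-\phi_t}-e^{\phi_t-2\theta})/a_t$ by Lemma \ref{lemId}(a).

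\emph{Step 4: the operators.} Let $t_1<t_2<\cdots$ be the stages whose group contains $i$, and set
\[
W_k:=V_1\oplus\dots\oplus V_{t_k-1}\oplus\R n_{t_k}.
\]
By \eqref{ends} and \eqref{middle}, $X(W_{k+1}\ominus W_k)=0$ for all $k\ge1$. Summing over $k\ge K$ gives $X(W_K^\perp)=0$. As $\mathcal H$ contains $W_K$, $\lambda^\circ$ and $y_i^\circ$, we also have $X(\mathcal H\ominus W_K)=0$.

Thus $\lambda^\circ$ and $y_i^\circ$ have projections of equal length on each of the layers
\[
W_2\ominus W_1,\quad\dots,\quad W_K\ominus W_{K-1},\quad\mathcal H\ominus W_K.
\]
On each layer, let $H_i$ be the Householder reflection that maps the projection of $\lambda^\circ$ to that of $y_i^\circ$, or the identity if the two coincide. On $W_1$ let $H_i=0$, and put $h_i:=\Pi_{W_1}y_i^\circ$. Then $H_i$ is symmetric, $\|H_i\|\le1$, and $H_i\lambda^\circ+h_i=y_i^\circ$, which completes property 1. Property 2 holds at stage $t_k$ with $W=W_k$. \hfill$\square$

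\bigskip
\noindent{\bf Proof of Lemma \ref{lemPSD}}. Drop the index $t$, and write $d_j$ for $d_j^t/a_t$. Define
\[
\zeta_j:=e_j-\frac{\cosh\psi}{d_j}\,\bar e\quad(j\notin S),\qquad\zeta_i:=e_i-\cosh\chi_i\,\bar e\quad(i\in S).
\]
By Lemma \ref{lemId}(b) and (c),
\begin{equation}\label{zetasum}
\sum_{j=1}^mr_j\zeta_j=0.
\end{equation}

We have $\Psi(e)=\sum_jr_jD_j$, with $D_j$ as follows. For $j\notin S$,
\[
D_j=d_j\big(\|e_j\|^2-\|\bar e\|^2\big)=d_j\|\zeta_j\|^2+2\cosh\psi\,\langle\zeta_j,\bar e\rangle+\Big(\frac{\cosh^2\psi}{d_j}-d_j\Big)\|\bar e\|^2.
\]
For $i\in S$,
\begin{align*}
D_i&=e^{-\theta}\big(\|e_i\|^2-\|\bar e\|^2\big)-\frac{2s}{1-\eta_i^2}\|\bar e-\eta_ie_i\|^2\\
&=\frac{\sinh\epsilon_i\,\|e_i\|^2+2s\langle e_i,\bar e\rangle-\sinh(\chi_i+\theta)\|\bar e\|^2}{\sinh\chi_i}\\
&=\frac{\sinh\epsilon_i}{\sinh\chi_i}\|\zeta_i\|^2+2\cosh\psi\,\langle\zeta_i,\bar e\rangle+\sinh\epsilon_i\sinh\chi_i\,\|\bar e\|^2.
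\end{align*}
The last step uses the two identities
\[
s+\sinh\epsilon_i\cosh\chi_i=\sinh\chi_i\cosh\psi,\qquad2s\cosh\chi_i-\sinh(\chi_i+\theta)=-\sinh\epsilon_i.
\]

In the sum $\sum_jr_jD_j$, the inner products cancel by \eqref{zetasum}. By Lemma \ref{lemId}(b), the coefficient of $\|\bar e\|^2$ is $B\sinh^2\psi+\sum_{i\in S}r_i\sinh\epsilon_i\sinh\chi_i$. This vanishes trivially if $\psi=0$, and by Lemma \ref{lemId}(d) if $\psi>0$. Hence
\[
\Psi(e)=\sum_{j=1}^mr_jw_j\|\zeta_j\|^2,\qquad w_j:=\begin{cases}d_j,&j\notin S,\\ \sinh\epsilon_j/\sinh\chi_j,&j\in S.\end{cases}
\]

If $S$ has no dominant block, then all $w_j$ are nonnegative and we are done. If $i_0$ is dominant, then $w_{i_0}<0$ and all other $w_j$ are positive. In this case Lemma \ref{lemId}(b) and (d) give $\sum_{j\ne i_0}r_j/w_j=r_{i_0}/|w_{i_0}|$. By \eqref{zetasum} and the Cauchy--Schwarz inequality,
\[
r_{i_0}^2\|\zeta_{i_0}\|^2=\Big\|\sum_{j\ne i_0}r_j\zeta_j\Big\|^2\le\frac{r_{i_0}}{|w_{i_0}|}\sum_{j\ne i_0}r_jw_j\|\zeta_j\|^2.
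\]
This is the inequality $\Psi(e)\ge0$. \hfill$\square$

\end{document}
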